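\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Exact weak Minty thresholds for higher-order methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much non-monotonicity a $p^{th}$-order method can tolerate. Vyas and Bullins find $\epsilon$-approximate stationary points of non-convex non-concave min-max problems, and of general operators, in $O(\epsilon^{-2/p})$ iterations under a $p^{th}$-order weak Minty condition with small parameter $\rho$. Let $L_p$ be the smoothness constant and put $\gamma=\frac{\rho}{2}(L_p/p!)^{1/p}$. For every $p\ge2$ we obtain this rate throughout the range $\gamma<\kappa_p:=\sqrt p\,(p+1)^{-(p+1)/(2p)}$, and we show that the rate is optimal. For $p\geq3$ the constant is exact: once $\gamma>\kappa_p$, no randomized algorithm for general operators has any finite dimension-free query bound. For $p=2$ it is exact when the condition is imposed on a large ball. In fixed dimension there is a second threshold, exact for all $p\ge 2$. If $\gamma<1$ then $O(\log^2(1/\epsilon))$ queries suffice, while if $\gamma>1$ then $\Omega(\epsilon^{-(d-1)/p})$ are necessary in dimension $d$.
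\end{abstract}

\section{Introduction}

Our starting point is the unconstrained problem
\begin{equation}\label{eq:minmax}
\min_{x}\max_{y} f(x,y),
\end{equation}
where $f$ is smooth and no convexity or concavity is assumed. Its stationary points are the zeros of the operator $F=(\nabla_xf,-\nabla_yf)$. General min-max problems are intractable, as \citet{daskalakis2021} showed in the constrained case, so positive results rest on structural assumptions about $F$. A widely used one is the weak Minty variational inequality (weak-MVI) of \citet{diakonikolas2021}.

\citet{vyas2023} introduced its $p^{th}$-order form,
\[
\ip{F(z),z-z^*}\ \ge\ -\tfrac{\rho}{2}\|F(z)\|^{\frac{p+1}{p}}\qquad\text{for all }z .
\]
Their main theorem states that, for a general $p^{th}$-order smooth operator and small enough $\rho$, a higher-order extragradient method reaches $\|F(z)\|\le\epsilon$ in $O(\epsilon^{-2/p})$ iterations. In later work, \citet{vyas2026} tune the method with the aim of maximizing the admissible $\rho$. Neither paper shows where the admissible range must end, or whether the rate can be improved. We address both questions, with lower bounds that apply to all algorithms.

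\subsection{Our Contributions}

Let $M=L_p/p!$ be the constant in the Taylor remainder of $F$, and let $R\geq\|z_0-z^*\|$. Apart from $p$ and the dimension $d$, the complexity depends only on the two scale-free quantities
\begin{equation}\label{eq:params}
\gamma=\frac\rho2M^{1/p},\qquad Q=R\Big(\frac M\epsilon\Big)^{1/p}.
\end{equation}
The first critical value of $\gamma$ is
\[
\kappa_p=\frac{\sqrt p}{(p+1)^{(p+1)/(2p)}},\qquad \kappa_2\approx0.620,\quad\kappa_3\approx 0.687,\quad \kappa_p\uparrow1 .
\]

\begin{itemize}
\item For $p\ge2$ and every $\gamma<\kappa_p$, an extragradient method with two queries per iteration succeeds in $\lceil Q^2/(\kappa_p-\gamma)^2\rceil$ iterations (Theorem~\ref{thm:main}). The order $Q^2\propto\epsilon^{-2/p}$ is optimal, already for $\gamma=0$ (Theorem~\ref{thm:rate}).
\item For $p\ge3$ and every $\gamma>\kappa_p$, the number of queries needed at a fixed value of $Q$ is unbounded as the dimension grows (Theorem~\ref{thm:sharp}). This is our main technical result. For $p=2$, the constant $\kappa_2$ is the exact threshold when the condition is imposed on a large ball around $z^*$ (Theorem~\ref{thm:local}).
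\item If the bound may depend on $d$, the range extends to all $\gamma<1$ and the dependence on $\epsilon$ becomes polylogarithmic (Theorem~\ref{thm:fixed}). For $\gamma>1$, exhaustive search is nearly optimal (Theorem~\ref{thm:one}).
\end{itemize}

\begin{table}[H]
\centering
\begin{tabular}{llcc}
\toprule
Reference & Range & Dimension-free & Fixed dimension $d$\\
\midrule
\citet{lin2022} & $\gamma=0$ & $O(\epsilon^{-2/p})$ & ---\\
\citet{vyas2023,vyas2026} & within $\gamma<1/2$ & $O(\epsilon^{-2/p})$ & ---\\
\midrule
\textbf{This paper} & $\gamma<\kappa_p$ & $\Theta(\epsilon^{-2/p})$ & $O(\log^2(1/\epsilon))$\\
 & $\kappa_p<\gamma<1$ & $\infty$ (for $p\geq3$) & $O(\log^2(1/\epsilon))$\\
 & $\gamma>1$ & $\infty$ & $\Omega(\epsilon^{-(d-1)/p})$\\
\bottomrule
\end{tabular}
\caption{Queries needed to reach $\|F(z)\|\le\epsilon$, for $p\ge2$. The earlier ranges are read at $M=1$.}
\end{table}

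The comparison with earlier ranges needs a comment. \citet{vyas2023} require $\rho\le\frac{15}{16}M^{-(p+1)/p}$, that is, $\gamma\le\frac{15}{32M}$. Theorem~4.2 of \citet{vyas2026} has the same form, with a constant below $1$ in place of $\frac{15}{16}$. These conditions are not invariant under rescaling $F$. For small $M$ they admit $\gamma>1$, where Theorem~\ref{thm:one} shows that the stated rate is impossible. We therefore read them at $M=1$, which rescaling can always arrange. Theorem~3.3 of \citet{vyas2026} is scale invariant, and its range lies within $\gamma<1/(p+1)$.

\subsection{Additional Related Works}

For $p=1$, in our normalization, the range $\rho L_1<1/4$ of \citet{diakonikolas2021} was extended to $\rho L_1<1$ by \citet{pethick2022} and to $\rho L_1<2$ by \citet{alacaoglu2024}. \citet{bi2026} gives exact ranges for two fixed-step first-order methods. The supplement of that paper also treats higher-order extensions, which we have not been able to compare with ours. \citet{tyurin2026} report a second-order method for $\rho L_1<2$ under the first-order condition, which defines a different class. For monotone operators the optimal $p^{th}$-order complexity is $\epsilon^{-2/(3p-1)}$ \citep{hzhang2026,xzhang2026,jiang2026}. By Theorem~\ref{thm:rate}, this acceleration does not extend to the Minty condition.

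Our upper bounds are built from known tools. Lemma~\ref{lem:cut} is the operator form, with optimized regularization, of an inequality for tensor steps due to \citet{nesterov2021}. The update is a hyperplane projection in the manner of \citet{solodov1999}, which \citet{pethick2022} brought to the weak-MVI setting. Cutting planes were applied to Minty and weak Minty problems by \citet{anagnostides2025} and, with resolvent access, by \citet{soleymani2026}.

Among the lower bounds, Theorem~\ref{thm:rate} adapts the chain construction of \citet{carmon2020}. Hiding a solution along a long path goes back to \citet{hirsch1989}. In Theorem~\ref{thm:sharp} the path is public and only a sign change on it is hidden. That proof also lifts a polynomial field to a quadratic one by adjoining monomials. This device is classical, and an energy-preserving version for dynamical systems appears in \citet{torres2022}.

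\section{Preliminaries}

Throughout, $p\ge2$ is an integer, $q=(p+1)/p$, and norms are Euclidean. The operator $F:\R^d\to\R^d$ is of class $C^{p-1}$, and its Taylor polynomial at $x$ is
\[
\tau(z;x)=\sum_{i=0}^{p-1}\frac1{i!}D^iF(x)[z-x]^i .
\]
We use the two assumptions of \citet{vyas2023}.

\begin{assumption}[$p^{th}$-order weak-MVI]
There is a point $z^*$ with $F(z^*)=0$ such that
\begin{equation}\label{A1}\tag{A1}
\ip{F(z),z-z^*}\ge-\tfrac\rho2\|F(z)\|^{q}\qquad\text{for all }z\in\R^d.
\end{equation}
\end{assumption}

\begin{assumption}[$p^{th}$-order smoothness]
With $M=L_p/p!>0$,
\begin{equation}\label{A2}\tag{A2}
\|F(z)-\tau(z;x)\|\le M\|z-x\|^p\qquad\text{for all }x,z\in\R^d.
\end{equation}
\end{assumption}

A query at $x$ returns $\tau(\cdot;x)$. As in the earlier work, solving an equation built from known Taylor polynomials is not charged. Queries may be made anywhere in $\R^d$.

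\begin{definition}[Query complexity]
Consider all operators on $\R^d$ that satisfy \eqref{A1} and \eqref{A2} with $\|z^*\|\le R$. We write $\cT_d(\gamma,Q)$ for the least $T$ such that some randomized algorithm, making at most $T$ queries, outputs $z$ with $\|F(z)\|\le\epsilon$ with probability at least $1/2$ on each of them.
\end{definition}

Replacing $F(z)$ by $\epsilon^{-1}F((\epsilon/M)^{1/p}z)$ turns $(\rho,M,R,\epsilon)$ into $(2\gamma,1,Q,1)$, which justifies the notation. Clearly $\cT_d$ is nondecreasing in $\gamma$ and $Q$.

For a scalar or vector valued map $g$, let $\|D^kg(z)\|=\sup_{\|h\|=1}\|D^kg(z)[h]^k\|$. The symbol $C_p$ denotes constants depending only on $p$. We use the following facts.
\begin{itemize}
\item A symmetric multilinear form on a Euclidean space attains its norm on the diagonal \citep{banach1938}. Hence $\|D^k\nabla g\|=\|D^{k+1}g\|$ for scalar $g$.
\item If $F\in C^{p-1}$ is smooth outside finitely many proper subspaces and $\|D^pF\|\le p!M$ there, then \eqref{A2} holds. This is Taylor's formula on generic segments, together with continuity.
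\item Put $\cH(z)=\|z\|^{p+1}/(p+1)$ and $H(z)=\nabla\cH(z)=\|z\|^{p-1}z$. Then $D^p\cH$ is $p!$-Lipschitz \citep{rodomanov2020}, so $\|D^pH(z)\|\le p!$ for $z\ne0$.
\item The derivative norms of a radial function are determined by its restriction to a plane. They are therefore bounded independently of the dimension.
\end{itemize}
Finally, fix a nondecreasing $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,1]$ and $\theta=1$ on $[2,\infty)$, and put $\omega(v)=\theta(\|v\|)$.

\section{Convergence Results}

We first give a dimension-free method for $\gamma<\kappa_p$, and then a method for $\gamma<1$ whose cost depends on the dimension.

\subsection{Arbitrary Dimension}

Let $\rho_p=2\kappa_pM^{-1/p}$, so that $\rho<\rho_p$ means $\gamma<\kappa_p$. Call $z$ a \emph{half step from $x$} if
\begin{equation}\label{eq:half}
\tau(z;x)+\sqrt p\,M\,H(z-x)=0 .
\end{equation}
The left side has positive inner product with $z-x$ when $\|z-x\|$ is large, so a half step exists by Brouwer's theorem.

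\begin{algorithm}[H]
\KwIn{$z_0$, $M$, $K$, and any $\rho<\rho_p$ for which \eqref{A1} holds}
\For{$k=0$ \KwTo $K-1$}{
let $z_{k+\frac12}$ be any half step from $z_k$, and let $g_k=F(z_{k+\frac12})$\;
\lIf{$g_k=0$}{\Return $z_{k+\frac12}$}
$z_{k+1}=z_k-\frac{\rho_p-\rho}{2}\,\|g_k\|^{\frac1p-1}g_k$\;
}
\Return the point $z_{k+\frac12}$ with the smallest $\|g_k\|$\;
\caption{Higher-order extragradient with a projection step}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:cut}
Under \eqref{A2}, every half step $z$ from $x$ satisfies $\ip{F(z),x-z}\ge\frac{\rho_p}2\|F(z)\|^q$.
\end{lemma}

\begin{proof}
If $z=x$, then $F(z)=0$. Otherwise write $x-z=ru$ with $\|u\|=1$, and put $g=F(z)/(Mr^p)$ and $t=\|g\|$. By \eqref{A2} and \eqref{eq:half}, $\|g-\sqrt p\,u\|\le1$. Squaring this and applying the weighted AM--GM inequality gives
\[
\ip{g,u}\ge\frac{t^2+p-1}{2\sqrt p}
=\sqrt p\Big(\frac{p+1}{2p}\cdot\frac{t^2}{p+1}+\frac{p-1}{2p}\Big)
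\ge\sqrt p\Big(\frac{t^2}{p+1}\Big)^{\frac{p+1}{2p}}=\kappa_pt^q .
\]
Multiplying by $Mr^{p+1}$ yields $\ip{F(z),x-z}\ge\kappa_pM^{-1/p}\|F(z)\|^q$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $F$ satisfy \eqref{A1} and \eqref{A2} with
\[
\rho<\rho_p=\frac{2\sqrt p}{(p+1)^{(p+1)/(2p)}}\Big(\frac{p!}{L_p}\Big)^{1/p}.
\]
Then Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[(i)] The distances $\|z_k-z^*\|$ are nonincreasing, and
\[
\sum_{k}\|F(z_{k+\frac12})\|^{2/p}\le\frac{4\|z_0-z^*\|^2}{(\rho_p-\rho)^2}.
\]
\item[(ii)] For $K=\lceil Q^2/(\kappa_p-\gamma)^2\rceil$, its output $z$ satisfies $\|F(z)\|\le\epsilon$. In particular $\cT_d(\gamma,Q)\le2K$ for every $d$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Delta=(\rho_p-\rho)/2=(\kappa_p-\gamma)M^{-1/p}$. Adding \eqref{A1} at $z_{k+\frac12}$ to Lemma~\ref{lem:cut} gives
\begin{equation}\label{eq:sep}
\ip{g_k,z_k-z^*}\ge\Delta\|g_k\|^q .
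\end{equation}
Therefore
\begin{align*}
\|z_{k+1}-z^*\|^2&=\|z_k-z^*\|^2-2\Delta\|g_k\|^{\frac1p-1}\ip{g_k,z_k-z^*}+\Delta^2\|g_k\|^{\frac2p}\\
&\le\|z_k-z^*\|^2-\Delta^2\|g_k\|^{\frac2p}.
\end{align*}
Summing over $k$ proves (i). It follows that $\min_k\|g_k\|^{2/p}\le R^2/(\Delta^2K)\le\epsilon^{2/p}$, which is (ii).
\end{proof}

\subsection{Fixed Dimension}

When $\gamma>\kappa_p$, one Taylor polynomial no longer yields a hyperplane separating $x$ from $z^*$. For $\gamma<1$, a multiscale net of them does.

\begin{theorem}\label{thm:fixed}
For every $\gamma<1$ there is $C=C(p,\gamma)$ such that $\cT_d(\gamma,Q)\le C^d\log^2(2+Q)$ for all $d$ and $Q$. The algorithm is deterministic.
\end{theorem}

\begin{proof}
Normalize $M=\epsilon=1$, so that $\rho=2\gamma$ and $R=Q$. Set
\[
c=\Big(\frac2{1+\gamma}\Big)^p>1,\quad \delta=1-\gamma c^{1/p}\in(0,1],\quad \xi=\frac\delta6,\quad \eta=\Big(\frac\xi2\Big)^{1/p},\quad r_0=(2c)^{-1/p}.
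\]
We describe a procedure that, given $x$ with $\|x\|\le Q+1$, either solves the problem or separates $x$ from a ball around $z^*$.

By \eqref{A2}, $\ip{F(x+h)+cH(h),h}\ge(c-1)\|h\|^{p+1}-O(\|h\|^p)$ as $\|h\|\to\infty$. So some $\bar h$ satisfies $F(x+\bar h)=-cH(\bar h)$. By \eqref{A1}, $\ip{F(x+\bar h),x-z^*}\ge\delta c\|\bar h\|^{p+1}$, and hence $\|\bar h\|\le\bar r:=(2Q+1)/\delta$.

For each $0\le j\le\lceil\log_2(\bar r/r_0)\rceil$, take an $\eta2^{j-1}r_0$-net of the ball of radius $2^jr_0$ about the origin, with at most $(1+4/\eta)^d$ points. Query $x+a$ for every net point $a$. Put $s(h)=\max(\|h\|,r_0)$. Without further queries, choose a vector $h$ and a net point $a$ with
\[
\|h-a\|\le\eta s(h),\qquad\|\tau(x+h;x+a)+cH(h)\|\le\eta^ps(h)^p .
\]
Such a pair exists, since $h=\bar h$ qualifies. Now query $g=F(x+h)$. By \eqref{A2},
\[
\|g+cH(h)\|\le2\eta^ps(h)^p\le\xi c\,s(h)^p.
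\]
If $\|g\|\le1$, we stop and output $x+h$. This always happens when $\|h\|\le r_0$. Otherwise $s(h)=\|h\|$, so $\|g\|\le(1+\xi)c\|h\|^p$ and $\ip{g,-h}\ge(1-\xi)c\|h\|^{p+1}$. Then \eqref{A1} gives
\[
\frac{\ip{g,x-z^*}}{\|g\|}\ge\Big(\frac{1-\xi}{1+\xi}-(1-\delta)(1+\xi)\Big)\|h\|\ge(\delta-3\xi)\|h\|\ge\frac{\delta r_0}2 .
\]
Thus the half-space $\{w:\ip{g,x-w}\ge0\}$ contains the ball of radius $\delta r_0/2$ about $z^*$.

Start with the ball of radius $Q+1$ about the origin, which also contains this small ball. Repeatedly apply the procedure at the centroid of the current body, and intersect the body with the resulting half-space. A cut through the centroid retains at most a fraction $1-1/e$ of the volume \citep{grunbaum1960}. The process therefore stops within $O(1+d\log\frac{2(Q+1)}{\delta r_0})$ rounds. Each round uses $O((1+4/\eta)^d\log(2\bar r/r_0))$ queries.
\end{proof}

\section{Lower Bounds}

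We now show that the rate and the two ranges cannot be improved. In each proof the instance is drawn at random from a finite family. After conditioning on the random bits of the algorithm, it is enough to treat deterministic algorithms. The instances of the first two subsections are gradient fields, and so are special cases of \eqref{eq:minmax}.

\subsection{The Rate}

\begin{theorem}\label{thm:rate}
There is $c_p>0$ such that $\sup_d\cT_d(0,Q)\ge\lfloor c_pQ^2\rfloor$ for all $Q$.
\end{theorem}

\begin{proof}
Fix $T\geq1$ and let $N=4T^2$. Draw $u_1,\dots,u_T$ independently and uniformly from $\{3e_1,\dots,3e_N\}$. For $z=(y_1,\dots,y_T)\in(\R^N)^T$, put $v_i=y_i-u_i$ and $v_0=0$. Let $w(y)=\int_0^{\|y\|}\theta(s/3)\,ds$ and $\phi(v)=(1+\|v\|^2)^{-1/2}$. Define
\[
f_t(z)=\sum_{i=1}^Tw(y_i)-\sum_{i=1}^t\big(1-\omega(v_{i-1})\big)\phi(v_i),\qquad F=\nabla f_T,\qquad z^*=(u_1,\dots,u_T).
\]
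Each summand involves at most two adjacent blocks and has $(p+1)$-st derivative bounded by $C_p$. Since $\sum_i\|h_i\|^{p+1}\le\|h\|^{p+1}$, \eqref{A2} holds with $M$ depending only on $p$. The $i$-th block of $F$ is
\[
\nabla w(y_i)-\big(1-\omega(v_{i-1})\big)\nabla\phi(v_i)+\phi(v_{i+1})\nabla\omega(v_i),
\]
where the last term is absent for $i=T$. Each of the three terms has nonnegative inner product with $v_i$. For the first, this is because $\ip{\nabla w(y_i),v_i}\ge\theta(\|y_i\|/3)(\|y_i\|-3)$. Also $F(z^*)=0$. Hence \eqref{A1} holds with $\rho=0$, and $\|z^*\|=3\sqrt T$.

Suppose $\|v_T\|>1$, and let $i$ be the first index with $\|v_i\|>1$, so that $\omega(v_{i-1})=0$. If $\|y_i\|\ge6$, the first term has component at least $1/3$ along $v_i$. Otherwise $\|v_i\|\le9$, and the second term has component $\|v_i\|(1+\|v_i\|^2)^{-3/2}>1/100$. In both cases $\|F(z)\|>\epsilon:=1/100$.

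Take an algorithm with $T-1$ queries, and regard its output as a $T$-th point. Consider the run in which query $t$ is answered using $\nabla f_t$. The $t$-th point of this run depends only on $u_1,\dots,u_{t-1}$. The closed balls of radius $2$ about the points $3e_j$ are disjoint. So, with probability at least $1-T^2/N=3/4$, for every $t$ the $t$-th point has $\|v_i\|>2$ for all $i\ge t$. On this event $f_t=f_T$ near the $t$-th point. The run is then the true run on $F$, and its output fails. Finally, $Q^2=9T(100M)^{2/p}$ for these instances.
\end{proof}

\subsection{The Threshold in Fixed Dimension}

Exhaustive search gives $\cT_d(\gamma,Q)\le(1+4Q)^d$ for every $\gamma$. Indeed, let $r=(\epsilon/2M)^{1/p}$, query an $r$-net of the ball of radius $R$, and output any $z$ within $r$ of a net point $a$ with $\|\tau(z;a)\|\le\epsilon/2$. Above $\gamma=1$ one can do little better.

\begin{theorem}\label{thm:one}
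For every $\gamma>1$ there is $c=c(p,\gamma)>0$ such that $\cT_d(\gamma,Q)\ge\frac12(cQ)^{d-1}-1$ for all $d\ge2$ and all $Q$.
\end{theorem}

\begin{proof}
For $\mu\in(0,1]$ and $u\in\R^{d-1}$, define on $\R\times\R^{d-1}$
\begin{equation}\label{eq:gu}
g_u(t,y)=\frac{t|t|^p}{p+1}+\mu\,(2+\arctan t)\,\omega(y-u).
\end{equation}
Let $F=\nabla g_u$ and $z^*=(0,u)$. Then $F(z^*)=0$, $\partial_tg_u\ge|t|^p$ and $\ip{\nabla_yg_u,y-u}\ge0$. Hence
\[
\ip{F(z),z-z^*}\ge-|t|\,\partial_tg_u\ge-\|F(z)\|^q,
\]
which is \eqref{A1} with $\rho=2$. Condition \eqref{A2} holds with $M=1+C_p\mu$. Choose $\mu$ so that $M^{1/p}\le\gamma$, and let $\epsilon=\mu/2$.

Where $\|y-u\|>2$, we have $\partial_tg_u=|t|^p+\mu/(1+t^2)>\epsilon$, and $g_u$ coincides with the function $g_\infty$ obtained by replacing $\omega$ with $1$. Draw $u$ uniformly from a maximal $5$-separated subset of the ball of radius $R$. This set has $n\ge(R/5)^{d-1}$ points. When the algorithm is run on $\nabla g_\infty$, its $T$ queries and its output meet the set $\{\|y-u\|\le2\}$ for at most $T+1$ values of $u$. For every other $u$, the run on $\nabla g_u$ is identical and fails. Hence $T+1\ge n/2$, while $Q=R(2M/\mu)^{1/p}$.
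\end{proof}

\subsection{The Dimension-Free Threshold}

\begin{theorem}\label{thm:sharp}
Let $p\ge3$ and $\gamma>\kappa_p$. There is $Q_0=Q_0(p,\gamma)$ such that $\sup_d\cT_d(\gamma,Q)=\infty$ for all $Q\ge Q_0$.
\end{theorem}

The constant $\kappa_p$ enters through the inequality
\begin{equation}\label{eq:scalar}
a\,b^{1/p}\le\kappa_p\,(a^2+b^2)^{q/2}\qquad(a,b\ge0),
\end{equation}
which follows by maximizing the left side on $a^2+b^2=1$, where the maximum is at $b^2=1/(p+1)$. It suggests that an operator of the form $(x,\zeta)\mapsto(-U(\zeta),\lambda x)$, with $\lambda$ large, satisfies \eqref{A1} with $\rho/2\approx\kappa_p$ as soon as $\|U(\zeta)\|\ge\|\zeta\|^p$, whatever the direction of $U$.

We build such a $U$ from two parts. The first is a quadratic map, which costs nothing in \eqref{A2} because $p\ge3$, and which is large away from a long known curve. The second is a field of size about $\|\zeta\|^p$ that switches from inward to outward at a hidden place on the curve. A third block of variables repairs \eqref{A1} near the switch and contains the true solution.

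Fix $\eta\in(0,1/4)$ and put $\ell=\lceil1/\eta\rceil$. Let $N\ge\ell+3$ be a large integer. The hidden index is $m\in\{3,\dots,N-\ell\}$. We call a constant \emph{uniform} if it depends only on $p$ and $\eta$. We work in $\R^n\supseteq\R^N$, where $n$ will be chosen later and affects no uniform constant.

\paragraph{The curve.}
Let $\Gamma:[0,\infty)\to\R^N$ be a continuous path of unit vectors with $\Gamma(r)=e_1$ for $r\le1$ and $\Gamma(r)=e_N$ for $r\ge2$. In between, let it follow the quarter circles from $e_1$ to $e_2$, from $e_2$ to $e_3$, and so on. The curve is $r\mapsto r\Gamma(r)$.

\paragraph{The hidden switch.}
For $a>0$ and $\Lambda\ge1$, put $\chi_a(\zeta)=\theta(1+\Lambda^{-1}\log(\|\zeta\|/a))$. This function is $0$ for $\|\zeta\|\le a$ and $1$ for $\|\zeta\|\ge ae^\Lambda$. Let $\varphi=\chi_{e^{-\Lambda}}\cH$. It is smooth, radial and radially nondecreasing. It vanishes for $\|\zeta\|\le e^{-\Lambda}$ and equals $\cH$ for $\|\zeta\|\ge1$.

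For $2-\ell\le i\le N$, let $W_i$ be the projection onto the coordinates in $\{i,\dots,i+\ell-1\}\cap\{1,\dots,N\}$, so that $\sum_i\|W_i\zeta\|^2\le\ell\|\zeta\|^2$. Let $\Pi_m$ be the projection onto the coordinates $m-1,\dots,m+\ell-1$. Put $\sigma_i^m=-1$ for $i<m$ and $\sigma_i^m=1$ for $i\ge m$, and define
\[
\Phi_m(\zeta)=-\zeta_1+\frac1\ell\sum_i\sigma_i^m\varphi(W_i\zeta),\qquad
\Psi_m=(1-\chi_3)\Phi_m+\chi_3\cH .
\]
Thus $\Psi_m=\Phi_m$ for $\|\zeta\|\le3$, and $\Psi_m=\cH$ for $\|\zeta\|\ge B:=3e^\Lambda$. By Lemma~\ref{lem:glue}, there are uniform constants $\Lambda$ and $A_1$ such that
\begin{equation}\label{eq:psi}
\|D^{p+1}\Psi_m\|\le(1+2\eta)\,p!\ \text{ everywhere},\qquad
\|D^k\Psi_m\|\le A_1\ \text{ for }\|\zeta\|\le B,\ 0\le k\le p .
\end{equation}

\begin{lemma}\label{lem:curve}
Let $\psi(r)=\ip{\nabla\Psi_m(r\Gamma(r)),\Gamma(r)}$. For every $r\ge0$, one of the following holds:
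\begin{itemize}
\item[(i)] $\psi(r)\le-(1-\eta)\max(1,r)^p$;
\item[(ii)] $r\ge1$ and $\psi(r)\ge(1-\eta)r^p$;
\item[(iii)] $\|\Pi_m\,r\Gamma(r)\|\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
The $\ell$ windows containing the coordinate $N$ all have sign $+1$. So $\Psi_m(te_N)=t^{p+1}/(p+1)$ for $t\ge1$, which gives (ii) for $r\ge2$.

Let $r<2$. Then $\Gamma=\Gamma(r)$ is a nonnegative combination of $e_j$ and $e_{j+1}$ for some $j<N$, where we take $j=1$ if $r\le1$. We have
\[
\psi(r)=-\Gamma_1+\frac1\ell\sum_i\sigma_i^mb_i,\qquad b_i=\ip{\nabla\varphi(rW_i\Gamma),W_i\Gamma}\ge0 .
\]
Here $b_i=0$ unless $j-\ell+1\le i\le j+1$. If $r\ge1$, then $b_i=r^p$ for the $\ell-1$ indices $j-\ell+2\le i\le j$. There are three cases.

If $j\le m-2$, all relevant signs are negative. This case includes $r\le1$, where $\Gamma_1=1$, and (i) follows. If $j\ge m+\ell-1$, then $r>1$, $\Gamma_1=0$ and all relevant signs are positive, which gives (ii). Otherwise $r>1$ and $\Pi_m\Gamma=\Gamma$, which gives (iii).
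\end{proof}

\paragraph{Confinement to the curve.}
The next lemma extends this estimate from the curve to the surrounding ball.

\begin{lemma}\label{lem:confine}
There are $n\ge N$ and a polynomial map $P:\R^n\to\R^n$ of degree at most two, both independent of $m$, with $P(0)=0$ and $\ip{P(\zeta),\zeta}\ge0$ for all $\zeta$, such that
\[
\|P(\zeta)+\nabla\Psi_m(\zeta)\|\ge(1-2\eta)\max(1,\|\zeta\|)^p
\qquad\text{whenever }\|\zeta\|\le B\text{ and }\|\Pi_m\zeta\|\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
Put $A=A_1+B^p$ and $\delta=\eta/(4A+pB^{p-1})$. On $\R^N$ let
\[
G(z)=\frac{A+\delta}{\delta}\,\big(z-\|z\|\,\Gamma(\|z\|)\big).
\]
By Cauchy--Schwarz, $\ip{G(z),z}\ge0$ and $\ip{G(z),\Gamma(\|z\|)}\le0$. Let $P$ be the map that Lemma~\ref{lem:lift} provides for $G,A,B,\delta$.

Take $\zeta=(z,w)\in\R^N\times\R^{n-N}$ as in the statement. If $\|P(\zeta)\|>A$, the norm in question exceeds $B^p$ and we are done. Otherwise put $r=\|z\|$ and $\Gamma=\Gamma(r)$. Lemma~\ref{lem:lift} gives $\|w\|\le\delta$ and $\|G(z)\|\le A+\delta$, and shows that the first $N$ coordinates of $P(\zeta)$ are within $\delta$ of $G(z)$. Hence
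\[
\|\zeta-r\Gamma\|\le2\delta,\qquad\ip{P(\zeta),\Gamma}\le\delta,\qquad|\ip{\nabla\Psi_m(\zeta),\Gamma}-\psi(r)|\le2A_1\delta .
\]
If $r\ge1$, then also $\ip{P(\zeta),\Gamma}\ge-2A\delta$, because $\ip{P(\zeta),r\Gamma}\ge\ip{P(\zeta),\zeta}-2A\delta$.

Since $2\delta<1/2$, case (iii) of Lemma~\ref{lem:curve} is excluded. In each of the other two cases,
\[
|\ip{P(\zeta)+\nabla\Psi_m(\zeta),\Gamma}|\ge(1-\eta)\max(1,r)^p-4A\delta\ge(1-\eta)\max(1,\|\zeta\|)^p-\eta .
\]
The last step uses $0\le\|\zeta\|-r\le\delta$ and the choice of $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We use parameters $\mu\in(0,1)$, $R_0\ge1$ and $\lambda>0$, chosen in this order. The first two will be uniform. For $z=(x,\zeta,y)\in\R^n\times\R^n\times\R^N$, put $y_m=6R_0e_m$ and $v=(y-y_m)/R_0$, and define
\begin{align*}
U&=P(\zeta)+(1-\omega(v))\,H(\zeta)+\omega(v)\,\nabla\Psi_m(\zeta),\\
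V&=\lambda x+H(x),\\
Y&=\frac{\mu\,\alpha\,v}{\sqrt{1+\|v\|^2}},\qquad\text{where }\ \alpha=\big(1-\omega(\zeta/B)\big)\big(\omega(4\Pi_m\zeta)+1-\omega(v/2)\big).
\end{align*}
The instance is $F_m(z)=(-U,V,Y)$. It vanishes at $z_m^*=(0,0,y_m)$.

\emph{Step 1: smoothness.}
Since $p\ge3$, the terms $P(\zeta)$ and $\lambda x$ have zero $p$-th derivative. The map $\nabla\Psi_m-H$ is supported in $\|\zeta\|\le B$, and by \eqref{eq:psi} its derivatives up to order $p$ are uniformly bounded. For a unit vector $h=(h_x,h_\zeta,h_y)$, the Leibniz rule therefore gives, off $\{x=0\}\cup\{\zeta=0\}$,
\[
\|D^pU[h]^p\|\le(1+2\eta)p!\,\|h_\zeta\|^p+\frac{C}{R_0},\qquad
\|D^pV[h]^p\|\le p!\,\|h_x\|^p,\qquad
\|D^pY[h]^p\|\le C\mu,
\]
with $C$ uniform. Also $\|h_x\|^p+\|h_\zeta\|^p\le1$. Choose $\mu$ small and then $R_0$ large, both uniform, so that \eqref{A2} holds with $M=1+3\eta$ and
\begin{equation}\label{eq:R0}
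\mu R_0/\sqrt2\ \ge\ B^{p+1}\kappa_p^{-p}.
\end{equation}

\emph{Step 2: location of the approximate zeros.}
At every point, at least one of the following holds:
\begin{itemize}
\item[(a)] $\|U\|\ge(1-2\eta)\|\zeta\|^p$, and moreover $\|U\|\ge1/2$ if $\|v\|\ge1$;
\item[(b)] $\|\zeta\|\le B$, $\|v\|\ge1$ and $\alpha\ge1$.
\end{itemize}
Indeed, if $\|v\|<1$ or $\|\zeta\|\ge B$, then $U=P(\zeta)+H(\zeta)$. Since $\ip{P(\zeta),\zeta}\ge0$, we get $\|U\|\ge\|\zeta\|^p$, and (a) holds. Now let $\|v\|\ge1$ and $\|\zeta\|<B$. If $\|v\|\le2$ or $\|\Pi_m\zeta\|\ge1/2$, then (b) holds. Otherwise $U=P(\zeta)+\nabla\Psi_m(\zeta)$, and Lemma~\ref{lem:confine} gives (a).

In case (b) we have $\|Y\|\ge\mu/\sqrt2$. So, with $\epsilon=\mu/2$,
\begin{equation}\label{eq:where}
\|F_m(z)\|\le\epsilon\quad\Longrightarrow\quad\|y-y_m\|<R_0 .
\end{equation}

\emph{Step 3: the weak-MVI condition.}
Put $s=\|F_m(z)\|$ and $\kappa'=\kappa_p(1-2\eta)^{-1/p}$. Write $\ip{F_m(z),z-z_m^*}=I_1+I_2$, where
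\[
I_1=-\ip{U,x},\qquad I_2=\ip{V,\zeta}+\ip{Y,y-y_m}.
\]
We show that $I_1+I_2\ge-(\kappa'+\eta)s^q$. Note that $\ip{Y,y-y_m}\ge0$ and $\|x\|\le\|V\|^{1/p}$ at every point.

By \eqref{eq:scalar}, $I_1\ge-\|U\|\|V\|^{1/p}\ge-\kappa_ps^q$. We also have $I_2\ge-\kappa's^q$. In case (a) this again follows from \eqref{eq:scalar}. In case (b), \eqref{eq:R0} gives $I_2\ge-Bs+B^{p+1}\kappa_p^{-p}$. This is nonnegative if $s\le(B/\kappa_p)^p$, and it is at least $-\kappa_ps^q$ otherwise.

If $\|x\|\le\eta s^{1/p}$, then $I_1\ge-\eta s^q$. If $\|\zeta\|\le\eta s^{1/p}$, then $I_2\ge-\eta s^q$. In either case the claim follows.

It remains to treat points where both $\|x\|$ and $\|\zeta\|$ exceed $\eta s^{1/p}$. There $s\ge\lambda\|x\|>\lambda\eta s^{1/p}$, and so $\|\zeta\|>\eta(\lambda\eta)^{1/(p-1)}$. Because $\deg P\le2<p$, we can choose $\lambda$, independently of $m$, so large that this forces $\|\zeta\|\ge B$ and $\|P(\zeta)\|\le\eta\|\zeta\|^p$. Then $U=P(\zeta)+H(\zeta)$, $\|\zeta\|^p\le\|U\|$, and
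\[
I_1+I_2\ge-\ip{P(\zeta),x}-\ip{H(\zeta),x}+\ip{V,\zeta}.
\]
The first term on the right is at least $-\eta s^q$. The other two are multiples of $\ip{x,\zeta}$ with coefficients of opposite signs, so at most one of them is negative. Their absolute values are at most $\|U\|\|V\|^{1/p}$ and $\|V\|\|U\|^{1/p}$ respectively, hence at most $\kappa_ps^q$. This proves \eqref{A1} with $\rho/2=\kappa'+\eta$.

\emph{Step 4: each query has few possible answers.}
Fix a point $z$. Call $m$ exceptional if $\|y-y_m\|\le4R_0$, or if $\|\zeta\|\le2B$ and $\|\Pi_m\zeta\|\ge1/4$. The points $y_m$ are more than $8R_0$ apart, and $\sum_m\|\Pi_m\zeta\|^2\le(\ell+1)\|\zeta\|^2$. So at most $1+64(\ell+1)B^2$ indices are exceptional.

For every other $m$, we have $F_m=(-P-\nabla\Psi_m,V,0)$ near $z$. If $\|\zeta\|>B$, this does not depend on $m$. If $\|\zeta\|\le B$, it depends on $m$ only through the signs $\sigma_i^m$ with $\|W_i\zeta\|\ge e^{-\Lambda}$. There are at most $\ell B^2e^{2\Lambda}$ such indices $i$, and hence at most $1+\ell B^2e^{2\Lambda}$ sign patterns. Altogether, as $m$ varies, a query at $z$ has at most $A_2$ different answers, where $A_2$ is uniform.

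\emph{Step 5: conclusion.}
A deterministic algorithm with $T$ queries has at most $A_2^T$ different outputs on the family $\{F_m\}$. By \eqref{eq:where}, each output is correct for at most one $m$. For uniformly random $m$, the success probability is thus at most $A_2^T/(N-\ell-2)$. For any fixed $T$, this tends to $0$ as $N\to\infty$.

The parameters \eqref{eq:params} of the family are
\[
\gamma_\eta=(\kappa'+\eta)(1+3\eta)^{1/p},\qquad Q_0=6R_0\big(2(1+3\eta)/\mu\big)^{1/p},
\]
and neither depends on $N$. Since $\gamma_\eta\to\kappa_p$ as $\eta\to0$, we may choose $\eta$ with $\gamma_\eta\le\gamma$.
\end{proof}

\section{Conclusion}

Under the $p^{th}$-order weak-MVI condition, the dimension-free complexity is $\Theta(\epsilon^{-2/p})$ for all $\gamma<\kappa_p$, and for $p\ge3$ it is infinite beyond $\kappa_p$. In fixed dimension the transition occurs at $\gamma=1$, for every $p\ge2$.

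Several cases remain open. We do not settle the endpoints $\gamma=\kappa_p$ and $\gamma=1$. For $p=2$ with \eqref{A1} imposed on all of $\R^d$, our results place the dimension-free threshold in $[\kappa_2,1]$ without determining it. The instances of Theorem~\ref{thm:sharp} are general operators with large low-order derivatives, as the assumptions of \citet{vyas2023} allow. For $p\geq3$, we do not know whether min-max structure or bounds on those derivatives move the threshold.

\appendix

\section{Supporting Lemmas}

This appendix proves the two lemmas used in the construction for Theorem~\ref{thm:sharp}.

\begin{lemma}[Slow gluing]\label{lem:glue}
There are constants $\Lambda$ and $A_1$, depending only on $p$ and $\eta$, for which \eqref{eq:psi} holds.
\end{lemma}

\begin{proof}
By the chain rule, $\|D^k\chi_a(\zeta)\|\le C_p\Lambda^{-1}\|\zeta\|^{-k}$ for $1\le k\le p+1$. Suppose that $f_0$ and $f_1$ satisfy $\|D^{p+1}f_j\|\le L$ away from the origin, and that
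\[
\|D^k(f_1-f_0)(\zeta)\|\le4p!\,\|\zeta\|^{p+1-k}\qquad\text{for }\|\zeta\|\ge a,\ 0\le k\le p.
\]
In the Leibniz expansion of $D^{p+1}(f_0+\chi_a(f_1-f_0))$, the terms with no derivative on $\chi_a$ form a convex combination of $D^{p+1}f_0$ and $D^{p+1}f_1$. The remaining terms total at most $C_p/\Lambda$. Choose $\Lambda\geq1$ so that this is at most $\eta\,p!$. Then
\begin{equation}\label{eq:glue}
\big\|D^{p+1}\big((1-\chi_a)f_0+\chi_af_1\big)\big\|\le L+\eta\,p! .
\end{equation}

We have $\|D^k\cH(\zeta)\|\le p!\,\|\zeta\|^{p+1-k}$. Applying \eqref{eq:glue} with $f_0=0$ and $f_1=\cH$ gives $\|D^{p+1}\varphi\|\le(1+\eta)p!$. Since $\frac1\ell\sum_i\|W_ih\|^{p+1}\le\|h\|^{p+1}$, the same bound holds for $D^{p+1}\Phi_m$.

The function $\Phi_m+\zeta_1$ vanishes near the origin, so integration along rays gives
\[
\|D^k(\Phi_m+\zeta_1)(\zeta)\|\le2p!\,\|\zeta\|^{p+1-k}\qquad(0\le k\le p).
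\]
Thus \eqref{eq:glue} applies with $f_0=\Phi_m$, $f_1=\cH$ and $a=3$, and yields the first bound in \eqref{eq:psi}. The function $\Psi_m+\zeta_1$ also vanishes near the origin, and the same integration yields the second bound with $A_1=1+3p!\,B^{p+1}$.
\end{proof}

\begin{lemma}[Quadratic lifting]\label{lem:lift}
Let $G:\R^N\to\R^N$ be continuous, with $G(0)=0$ and $\ip{G(z),z}\ge0$ for all $z$. Let $A,B,\delta>0$. Then there are $n\ge N$ and a polynomial map $P:\R^n\to\R^n$ of degree at most two with the following properties.
\begin{itemize}
\item[(i)] $P(0)=0$ and $\ip{P(\zeta),\zeta}\ge0$ for all $\zeta\in\R^n$.
\item[(ii)] If $\zeta=(z,w)\in\R^N\times\R^{n-N}$ satisfies $\|\zeta\|\le B$ and $\|P(\zeta)\|\le A$, then $\|w\|\le\delta$, and the vector of the first $N$ coordinates of $P(\zeta)$ is within distance $\delta$ of $G(z)$.
\end{itemize}
\end{lemma}

\begin{proof}
We first approximate $G$ by a polynomial field of a special form. For $t>0$ put $g(z)=G(z)/(\|z\|^2+t)$. Since $G(0)=0$, the field
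\[
\|z\|^2g=(gz^\top-zg^\top)z+\ip{g,z}\,z
\]
converges to $G$ uniformly on $\|z\|\le B$ as $t\to0$. Fix a small $t$, and approximate the continuous functions $g$ and $\sqrt{\ip{g,z}}$ by polynomials on this ball. We obtain a polynomial matrix $S(z)$ and a scalar polynomial $s(z)$ such that
\[
\widetilde G(z)=\big(S(z)-S(z)^\top+s(z)^2I\big)z
\]
is within $\delta/2$ of $G(z)$ for $\|z\|\le B$.

Next we express $\widetilde G$ through linear equations whose coefficients are affine in $z$. Let $k$ exceed the degrees of $S$ and $s$, and let $\mathbb E=\bigoplus_{j=1}^k(\R^N)^{\otimes j}$. Define $J:\R^N\to\mathbb E$ and $E(z):\mathbb E\to\mathbb E$ by
\[
Jv=(v,0,\dots,0),\qquad E(z)(a_1,\dots,a_k)=(a_1,\ a_2-z\otimes a_1,\ \dots,\ a_k-z\otimes a_{k-1}).
\]
The matrix $E(z)$ is affine in $z$ and invertible for every $z$. The matrix $X(z)=E(z)^{-1}J$ acts by
\[
X(z)v=(v,\ z\otimes v,\ \dots,\ z^{\otimes(k-1)}\otimes v).
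\]
Hence $J^\top X(z)=I$, and there are constant matrices $S_1,S_2$ with $S(z)=S_1X(z)$ and $s(z)I=S_2X(z)$. Put $\Theta=JS_1-S_1^\top J^\top+S_2^\top S_2$. Then
\[
\ip{\Theta a,a}\ge0\ \text{ for all }a\in\mathbb E,\qquad X(z)^\top\Theta X(z)\,z=\widetilde G(z).
\]

For $\beta\ge1$, define on $\R^n=\R^N\times\mathbb E\times\mathbb E$
\[
P(z,a,b)=\Big(\beta J^\top b,\ \ \beta^2\big(\Theta a-E(z)^\top b\big),\ \ \beta^2E(z)a-\beta Jz\Big).
\]
This map has degree at most two. In its inner product with $(z,a,b)$ the cross terms cancel, leaving $\beta^2\ip{\Theta a,a}\ge0$. This proves (i).

Now let $\|z\|\le B$ and $\|P(z,a,b)\|\le A$. The matrices $E(z)^{-1}$ are bounded on this ball. The third and second blocks of $P$ give, in turn,
\[
\beta a=X(z)z+O(1/\beta),\qquad\beta b=E(z)^{-\top}\Theta X(z)z+O(1/\beta),
\]
with constants independent of $\beta$ and of the point. Therefore $w=(a,b)=O(1/\beta)$, and the first block of $P$ equals $\widetilde G(z)+O(1/\beta)$. Taking $\beta$ large proves (ii).
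\end{proof}

\section{Results for $p=2$ under a local weak-MVI condition}

Say that \eqref{A1} holds \emph{within radius $\bar R$} if $F(z^*)=0$ and the inequality in \eqref{A1} holds whenever $\|z-z^*\|\le\bar R$. For this class, $\kappa_2$ is the exact threshold of second-order methods.

\begin{theorem}\label{thm:local}
Let $p=2$. Consider operators that satisfy \eqref{A2}, and \eqref{A1} within radius $\bar R$, with $\|z_0-z^*\|\le R$.
\begin{itemize}
\item[(i)] If $\gamma<\kappa_2$ and $\bar R\ge5R/(\kappa_2-\gamma)$, the conclusions of Theorem~\ref{thm:main} hold, provided that Algorithm~\ref{alg} always selects a half step nearest to $z_k$.
\item[(ii)] If $\gamma>\kappa_2$, there is $c=c(\gamma)>0$ such that, for every finite $\bar R$ and every $d\ge3$, any randomized algorithm with success probability at least $1/2$ needs $\frac12(cQ)^{d-2}-1$ queries. This holds even for min-max operators.
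\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $R'=R/(\kappa_2-\gamma)>R$, and let $\|x-z^*\|\le R$. Suppose that $z$ is a half step from $x$ with $\|z-z^*\|\le\bar R$. The argument for \eqref{eq:sep} applies at $z$ and gives $\|F(z)\|\le MR'^2$. By \eqref{A2} and \eqref{eq:half}, $\|F(z)\|\ge(\sqrt2-1)M\|z-x\|^2$. Hence $\|z-x\|<2R'$ and $\|z-z^*\|<3R'$.

So the left side of \eqref{eq:half} has no zero on the sphere $\|z-z^*\|=3R'$, for any such $x$. Its Brouwer degree on the enclosed ball is therefore the same for all of them. For $x=z^*$ it agrees on the sphere with the linear map $DF(z^*)+3\sqrt2MR'I$ applied to $z-z^*$. That map must be invertible, so the degree is $\pm1$.

Thus every such $x$ has a half step within $3R'$ of $z^*$. A half step nearest to $x$ then lies within $3R'+2R\le\bar R$ of $z^*$. By induction on $k$, the proof of Theorem~\ref{thm:main} applies without change.

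(ii) Take $g_u$ from \eqref{eq:gu} with $p=2$ and $u\in\R^{d-2}$. On $\R\times\R\times\R^{d-2}$ define
\[
F(x,t,y)=\big(\partial_tg_u(t,y),\ \lambda x,\ \nabla_yg_u(t,y)\big),\qquad z^*=(0,0,u).
\]
After an orthogonal change of coordinates, this is the min-max operator of $\lambda x^2/2+g_u(t,y)$, minimized over $((x+t)/\sqrt2,\,y)$ and maximized over $(x-t)/\sqrt2$. It satisfies \eqref{A2} with $M=1+C_2\mu$ for every $\lambda>0$.

If $|x|\le\bar R$, then $|x|\le(\bar R\,\|F(z)\|/\lambda)^{1/2}$. Also $|t|\le(\partial_tg_u)^{1/2}$. By \eqref{eq:scalar},
\[
\ip{F(z),z-z^*}\ge-|x|\,\partial_tg_u-\lambda|x|\,|t|\ge-\Big(\sqrt{\bar R/\lambda}+\kappa_2\Big)\|F(z)\|^{3/2}.
\]
Choose $\mu=\mu(\gamma)$ with $\kappa_2\sqrt M<\gamma$. Then choose $\lambda$ so large that $(\kappa_2+\sqrt{\bar R/\lambda})\sqrt M\le\gamma$. The packing argument of Theorem~\ref{thm:one}, applied in $\R^{d-2}$, completes the proof.
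\end{proof}

\end{document}
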